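# On the Form Factor for Mixing Quantum Maps with Unitary Noise in Large Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed matrix $U\in U(N)$ is multiplied by independent Haar unitaries acting on the cells of an orthogonal decomposition of $\mathbb C^N$. We assume that the cells have dimension at least $N^{99/100}$, and that the Markov chain which $U$ induces on them mixes within $N^{1/100}$ steps. We evaluate the form factor at every single time $1\le t\le\exp(N^{1/10})$, with error $O(N^{-3/2})$. It consists of the diagonal contribution, the plateau, and the echo of the classical dynamics at the Heisenberg time predicted by Andreev–Altshuler and Bogomolny–Keating. Under a bound on the classical zeta function, and a stronger restriction on the cells and the mixing time, we also prove the semiclassical formula for ratios of characteristic polynomials of any fixed order.

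**Contents**

1. Introduction
2. Generalities on the Unitary Group
3. The Form Factor as a Sum of Characters
4. Derangements and Low Levels
5. The Casimir Operator and High Levels
6. The Diagonal Contribution
7. The Asymptotic Estimate
8. Ratios of Characteristic Polynomials

## 1 Introduction

Pair correlations between the eigenvalues of a random unitary $N\times N$ matrix $W$ are encoded in its *form factor*
$$K(t):=\frac1N\big\langle|\operatorname{tr}W^t|^2\big\rangle\qquad(t\in\mathbb N).$$
For Haar measure on $U(N)$ it equals $\min(t/N,1)$. Following Bohigas, Giannoni and Schmit [BGS], one expects this shape for quantized chaotic systems without time reversal symmetry.

Berry [Be] obtained the linear part by writing the trace as a sum over periodic orbits and pairing each orbit only with itself. This *diagonal approximation* gives $\frac tN\operatorname{tr}M^t$, where $M$ is the classical transfer operator. It leaves two questions. Why should it remain correct all the way to the Heisenberg time $t=N$? And what replaces it there?

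Andreev and Altshuler [AA] (see also [AAA]) and Bogomolny and Keating [BK] predicted that the short classical orbits reappear at $t=N$, through the determinant $\det(1-zM)$. The orbit pairs of Sieber and Richter [SR] led to a systematic, but not rigorous, theory. There this prediction takes the form of a formula for ratios of characteristic polynomials, see [HMABH, KM], and [WS] for a recent discussion of the echo.

Degli Esposti and Knauf [DK] proposed to examine the diagonal approximation on the group $U(N)$ itself. Assuming a combinatorial conjecture, they showed that it converges to the form factor for $t/N$ in a certain interval. Berkolaiko [Ber] removed the assumption. On $U(N)$, however, the form factor is known in advance, and no classical dynamics survives the average.

For other ensembles, rigorous work includes the limit $N\to\infty$ at fixed $t$ [BKP], mesoscopic statistics of random quantum graphs [MO], and exact formulae for Brownian motion on $U(N)$ [FKLZ]. Theorems on local universality, such as those of [BH], concern the form factor averaged over a number of times proportional to $N$. They control neither a single time nor a correction of size $1/N$.

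Here we keep the group theoretical point of view of [DK], but average only over a subgroup. Let $\mathbb C^N=V_1\oplus\dots\oplus V_m$ be an orthogonal decomposition into *cells*, with projections $P_i$, dimensions $n_i$ and $n:=\min n_i$. For an **arbitrary fixed** $U\in U(N)$ we set
$$W:=gU,\qquad g\ \text{Haar distributed on}\ G:=U(V_1)\times\dots\times U(V_m).$$
Thus the noise only moves states within cells. Averaging a quantum map over noise which disappears classically was proposed by Zirnbauer [Zi]. The case $m=1$ is that of [DK], and $m=N$ gives the ensembles of Tanner [Ta].

The classical dynamics is described by the $m\times m$ matrix
$$M_{ij}:=\frac{\operatorname{tr}(P_iUP_jU^*)}{\sqrt{n_in_j}},\tag{1.1}$$
which is conjugate to the matrix of transition probabilities between cells. Both $M$ and its transpose fix the vector $(\sqrt{n_i})_i$. Let $M_0$ be the restriction of $M$ to the orthogonal complement of that vector. Our only assumption is that for some $T\in\mathbb N$
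$$\|(M_0)^T\|\le e^{-1}\qquad\text{and}\qquad L:=\max(N/n,\,T)\le N^{1/100}.\tag{1.2}$$
Define numbers $\kappa(\ell)$ by
$$\mathcal D(\phi):=\left|\frac{\det(1-M_0)}{\det(1-e^{i\phi}M_0)}\right|^2=1+4\sin^2(\phi/2)\sum_{\ell\in\mathbb Z}\kappa(\ell)e^{i\ell\phi}.\tag{1.3}$$
This is possible since $\mathcal D$ is even and real analytic, with $\mathcal D(0)=1$. Our main result is that under (1.2), for every integer $1\le t\le\exp(N^{1/10})$,
$$\big\langle|\operatorname{tr}W^t|^2\big\rangle=\min(t,N)+t\operatorname{tr}M_0^t+\kappa(t-N)+O(N^{-1/2}).\tag{1.4}$$
For $t\le N$ the first two terms are the diagonal approximation. The third is the predicted echo. The result covers quantized expanding Markov maps with noise on a scale which vanishes like a power of Planck's constant $1/N$, and also diffusive networks. It says nothing about a map without noise, about cells of bounded dimension, or about the other symmetry classes. The conjecture of [DK] is neither used nor decided.

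The argument runs as follows.

In **Sect. 2** we order the representations of $U(N)$ by their *level*.

In **Sect. 3** we expand $|\operatorname{tr}W^t|^2$ in irreducible characters. Nontrivial characters of low level occur only for $t$ close to $0$ or to $N$. This is the origin of the echo.

**Sects. 4 and 5** contain the central estimate, Thm. 5.2. It shows that averaging over $G$ contracts each representation exponentially in its level, down to a floor $\exp(-N^{1/5})$. Low levels are treated by counting derangements. The bound for *all* other levels is then deduced from the low ones, so that no expansion in permutations of order $N$ is ever needed.

In **Sect. 6** we justify the diagonal approximation at short times.

In **Sect. 7** these pieces are combined to prove (1.4) (Thm. 7.1). Away from $t=0$ and $t=N$ the error is in fact smaller than any power of $N$, and a similar statement holds for higher moments.

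In **Sect. 8** we obtain the ratio formula (Thm. 8.1). For $q$ ratios of each kind we assume there that $L\le N^{1/(100q^2)}$ and that $\sum_t|\operatorname{tr}M_0^t|/t$ is bounded.

The division of a character expansion into small representations, which give the main term, and large ones, which should cancel, follows Sawin's approach to moments of $L$-functions [Sa]; see also [BG]. In [Sa] the cancellation is in general a hypothesis. A polynomial decay in the level has been obtained for certain random circuits in [Un].

## 2 Generalities on the Unitary Group

Throughout we assume (1.2), so that $m\le L$ and $n\ge N^{99/100}$, and we take $N$ large. Constants, and the lower bound on $N$, depend only on the parameters called $q$ and $B$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Averages over $G$ are written $\langle\cdot\rangle$, and Haar averages over $U(N)$ are written $\langle\cdot\rangle_N$. We set
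$$p_t:=\operatorname{tr}W^t\quad(t\in\mathbb Z),\qquad k_*:=\lceil L^2\log^2N\rceil,$$
and use an orthonormal basis of $\mathbb C^N$ adapted to the cells.

Let $\mathcal A$ be the span of the $P_i$ with the Hilbert–Schmidt inner product, and let $\mathcal A_0$ be its traceless part. The orthogonal projection onto $\mathcal A$ is $\mathcal E(A):=\langle gAg^*\rangle$. In the orthonormal basis $f_i:=P_i/\sqrt{n_i}$, the map $A\mapsto\mathcal E(UAU^*)$ has matrix $M$, and $M_0$ is its restriction to $\mathcal A_0$. By (1.1) and (1.2),
$$\operatorname{tr}M^t=1+\operatorname{tr}M_0^t\ge0,\qquad|\operatorname{tr}M_0^t|\le me^{-t/T}.\tag{2.1}$$

The irreducible representations $\rho_\lambda$ of $U(N)$, with characters $\chi_\lambda$, have highest weights
$$\lambda=[\alpha,\beta]:=(\alpha_1,\alpha_2,\dots,0,\dots,0,\dots,-\beta_2,-\beta_1),$$
where $\alpha,\beta$ are partitions with at most $N$ parts together. The *rank* of $\lambda$ is the least $q$ with $\alpha_{q+1}\le q$ and $\beta_{q+1}\le q$. Since $G$ contains the scalars, $\langle\chi_\lambda(W)\rangle=0$ unless $|\alpha|=|\beta|$. In that case we call $k:=|\alpha|$ the *level* of $\lambda$. We use three standard facts, see [Ko, Ma].

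* $\rho_{[\alpha,\beta]}$ is contained in $\rho_\alpha\otimes\overline{\rho_\beta}$. If it has level $k$, it is contained in the space of *traceless* tensors in $\operatorname{End}((\mathbb C^N)^{\otimes k})$, those for which every contraction of an upper with a lower index vanishes. All constituents of $\operatorname{End}((\mathbb C^N)^{\otimes k})$ have level at most $k$. In particular
$$\sum_{\lambda\text{ of level }k}\dim\rho_\lambda\le N^{2k}.\tag{2.2}$$

* Let $E_{ab}=E_{ba}^*$ represent the matrix units $e_{ab}$ in $\rho_\lambda$. The Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ equals $c(\lambda):=\sum_i\lambda_i(\lambda_i+N+1-2i)$. At level $k$ we have $\sum_j\lambda_j=0$, and therefore
$$c(\lambda)=\sum_i\lambda_i^2+\tfrac12\sum_{i,j}|\lambda_i-\lambda_j|\ \ge\ \|\lambda\|_\infty^2+Nk.\tag{2.3}$$

* For a sequence $x=(x_t)_{t\ge1}$ let $s_\alpha(x)$ be the Schur function with $x_t$ substituted for the $t$-th power sum. Koike's formula reads $\chi_{[\alpha,\beta]}(W)=\sum_\gamma(-1)^{|\gamma|}s_{\alpha/\gamma}(W)s_{\beta/\gamma'}(W^*)$. With the Cauchy identities it gives
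$$\Psi(x,y;W):=\exp\sum_{t\ge1}\frac{x_tp_t+y_tp_{-t}-x_ty_t}t=\sum_{\alpha,\beta}s_\alpha(x)s_\beta(y)\chi_{[\alpha,\beta]}(W)\tag{2.4}$$
in all total degrees up to $N$, where $x_t$ and $y_t$ have degree $t$.

For every $k\ge0$ let $\Phi_k(x,y)$ be the $G$-average of the part of $\Psi$ of bidegree $(k,k)$. The other bidegrees have average zero.

We also need concentration of measure [Me, Thm. 5.17]. Consider a product of unitary groups of sizes at least $n$, with Haar measure and the $\ell^2$-sum of the Hilbert–Schmidt metrics. A real function $F$ with Lipschitz constant $\ell$ satisfies
$$\mathbb P(|F-\mathbb EF|\ge u)\le2\exp\big(-(n-2)u^2/(24\ell^2)\big).\tag{2.5}$$
Hence $\mathbb Ee^{F-\mathbb EF}\le e^{C\ell^2/n}$. If $F$ is the trace of a product of $t$ factors $W^{\pm1}$ and of fixed matrices of norm at most one, then $\ell\le t\sqrt N$, so that
$$\|F-\langle F\rangle\|_{L^r}\le Ct\sqrt{rL}\qquad(r\ge1).\tag{2.6}$$
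Here $\langle F\rangle=0$ if the exponents of $W$ do not add up to zero.

Finally, let $\Pi:=\langle\rho_\lambda(g)\rangle$ be the projection onto the $G$-invariant vectors, and set
$$\mathcal M_\lambda:=\Pi\rho_\lambda(U)\Pi,\qquad\text{so that}\qquad\langle\chi_\lambda(W)\rangle=\operatorname{tr}\mathcal M_\lambda.\tag{2.7}$$
At level one this operator is $M_0$.

**Lemma 2.1** *If $\lambda$ has level $k$ and rank at most $q$, then $\operatorname{tr}\Pi\le(k+1)^{12q^2m}$.*

**Proof:** By Pieri's rule, $\rho_\alpha$ is contained in a tensor product $X_\alpha$ of $q$ symmetric and $q$ exterior powers of $\mathbb C^N$, of total degree $k$. Distributing the $2q$ degrees over the cells splits $X_\alpha$ into at most $(k+1)^{2qm}$ representations of $G$. Each is an outer tensor product of $m$ representations of the same kind, one for each $U(V_i)$.

The constituents of such a factor are labelled by chains of $2q$ partitions of size at most $k$. Each of these is determined by its first $q$ rows and its first $q$ columns. So there are at most $(k+1)^{4q^2}$ chains, and $X_\alpha$ has at most $(k+1)^{6q^2m}$ irreducible $G$-constituents, counted with multiplicity. The same holds for $\beta$, and $\operatorname{tr}\Pi\le\dim\operatorname{Hom}_G(X_\beta,X_\alpha)$. $\Box$

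## 3 The Form Factor as a Sum of Characters

Write $(a|b)$ for the hook partition $(a+1,1^b)$. For $a,b,a',b'\ge0$ with $b+b'\le N-2$ set
$$\psi^{a,b}_{a',b'}:=(-1)^{b+b'}\chi_{[(a|b),(a'|b')]}.$$

**Proposition 3.1** *For all $t\in\mathbb N$, as functions on $U(N)$,*
$$|p_t|^2=\min(t,N)+\sum_{a+b=a'+b'=t-1}\psi^{a,b}_{a',b'}-\sum_{a-b'=a'-b=t-N}\psi^{a,b}_{a',b'}.\tag{3.1}$$
*The characters in the first sum have level $t$. Those in the second have levels $k$ with $|t-N|<k<t$.*

**Proof:** By Weyl's formula, $\chi_\lambda$ is the alternant of the eigenvalues with exponents $\lambda_i+N-i$, divided by the Vandermonde determinant, whose exponents are $N-1,\dots,0$. For $\lambda=[(a|b),(a'|b')]$ the exponents $N-1-b$ and $b'$ are removed, and $N+a$ and $-1-a'$ are added.

Multiplying the Vandermonde determinant by $p_tp_{-t}$ raises one exponent $u$ by $t$ and lowers one exponent $v$ by $t$, in all possible ways. The terms $u=v$ contribute $N$. The terms $v=u+t$ exchange two exponents and contribute $-\max(N-t,0)$. Together this gives $\min(t,N)$.

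Any other term has a repeated exponent unless $u+t\ge N$ and $v-t<0$. Write $u+t=N+a$ and $v-t=-1-a'$.

* If $u>v$, put $u=N-1-b$ and $v=b'$. Reordering the exponents produces the sign $(-1)^{b+b'}$, and we obtain the first sum.
* If $u<v$, put $u=b'$ and $v=N-1-b$. One more transposition is needed, and we obtain the second sum.

In the second sum $k=a+b+1=a'+b'+1>|a-b'|$, and $k=t-N+b+b'+1<t$. $\Box$

We collect the low levels of the second sum in
$$H(\ell):=-\sum_{\substack{a-b'=a'-b=\ell\\ a+b+1\le k_*}}\big\langle\psi^{a,b}_{a',b'}(W)\big\rangle .$$
This vanishes for $|\ell|\ge k_*$.

**Lemma 3.2** *For $x_t=y_t=2i\sin(t\phi/2)$,*
$$\sum_{k=0}^{k_*}\Phi_k(x,y)=1+4\sin^2(\phi/2)\sum_\ell H(\ell)e^{i\ell\phi}.\tag{3.2}$$

**Proof:** We have $x_t=\xi^t-\xi^{-t}$ with $\xi=e^{i\phi/2}$. For this specialization a nonconstant Schur function vanishes unless its shape is a hook, and
$$s_{(a|b)}(x)=(-1)^b(\xi-\xi^{-1})\xi^{a-b},\tag{3.3}$$
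see [Ma, Ch. I.3]. Insert this into (2.4). Two hooks have equal size exactly when $a-b'=a'-b$. If $\ell$ is this common value, then $\xi^{a-b+a'-b'}=e^{i\ell\phi}$. $\Box$

## 4 Derangements and Low Levels

As in [DK], $|\pi|$ is the number of cycles of $\pi\in S_k$, and $D_k\subset S_k$ is the set of permutations without fixed points. We use the sum rule
$$\sum_{\pi\in S_k}z^{|\pi|-k}=\prod_{l=0}^{k-1}(1+l/z)\le e^{k^2/(2z)}\qquad(z>0).\tag{4.1}$$
For $w\in U(N)$ let $M(w)$ and $M_0(w)$ be defined like $M$ and $M_0$, with $w$ in place of $U$.

**Lemma 4.1** *If $\lambda$ has level $1\le k\le\sqrt n/2$, then for all $w\in U(N)$*
$$\|\Pi\rho_\lambda(w)\Pi\|\le2m^k\Big(\|M_0(w)\|+\sqrt{ek/n}\Big)^k.$$

**Proof:** Realize $\rho_\lambda$ on traceless tensors, and let $v,v'$ be $G$-invariant unit vectors. Put $\delta:=\|M_0(w)\|$.

* By Schur–Weyl duality in each cell, $v=\sum_{\sigma\in S_k}\sigma A_\sigma$ with $A_\sigma\in\mathcal A^{\otimes k}$. The operators $\sigma\,(f_{i_1}\otimes\dots\otimes f_{i_k})$ are almost orthonormal (compare [Har]). Indeed they have norm one, and the inner product of two of them is zero if the indices differ, and at most $n^{|\sigma^{-1}\sigma'|-k}$ otherwise. By (4.1) the off-diagonal row sums of their Gram matrix are at most $e^{1/8}-1<\frac12$. So $\sum_\sigma\|A_\sigma\|_{HS}^2\le2$, and likewise for $v'$.

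* The tensor $\rho_\lambda(w)v'$ is traceless. Hence it is orthogonal to $\sigma A$ whenever $A$ has the identity as a tensor factor. In its inner product with $v$ we may thus replace each $A_\sigma$ by its projection to $\mathcal A_0^{\otimes k}$.

* Choose a self-adjoint orthonormal basis $h_0=1/\sqrt N,h_1,\dots,h_{m-1}$ of $\mathcal A$. Its elements have operator norm at most $n^{-1/2}$. The inner product of $\sigma\bigotimes_jh_{a_j}$ with $\sigma'\bigotimes_jwh_{b_j}w^*$ is a product of traces, one for each cycle of $\pi=\sigma^{-1}\sigma'$. Since all $a_j\ne0$, a fixed point contributes $|\operatorname{tr}(h_{a_j}wh_{b_j}w^*)|\le\delta$. A cycle of length $l$ involves $2l$ of the matrices $h$. Estimating two of them in Hilbert–Schmidt norm, we see that it contributes at most $n^{1-l}$.

Bounding the norm of this matrix of inner products by its row and column sums gives
$$|(v,\rho_\lambda(w)v')|\le2m^k\sum_{j=0}^k\binom kj\delta^{k-j}\sum_{\pi\in D_j}n^{|\pi|-j}.$$
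For $\pi\in D_j$ we have $j-|\pi|\ge j/2$. So the inner sum is at most $(k/n)^{j/2}\sum_{\pi\in S_j}k^{|\pi|-j}\le(ek/n)^{j/2}$, by (4.1). $\Box$

The loss $m^k$ does no harm, because iteration makes $\delta$ small.

**Proposition 4.2** *Let $s_0:=T\lceil\frac14\log n\rceil$. If $\lambda$ has level $1\le k\le\sqrt n/2$, then $\|\mathcal M_\lambda^{s_0}\|\le n^{-k/8}$.*

**Proof:** Let $w$ be a product of $s_0$ independent copies of $W$. Then
$$\mathcal M_\lambda^{s_0}=\mathbb E\,\Pi\rho_\lambda(w)\Pi,\qquad\mathbb EM(w)=M^{s_0},\qquad\|M_0^{s_0}\|\le n^{-1/4}.$$
The entry $M(w)_{ij}=\operatorname{tr}(f_iwf_jw^*)$ has Lipschitz constant at most $2\sqrt{s_0/n}$ on $G^{s_0}$. Apply (2.5) with $u=n^{-1/4}/m$. It shows that $\|M_0(w)\|\le2n^{-1/4}$, except with probability
$$2m^2\exp\big(-n^{3/2}/(100m^2s_0)\big)\le e^{-n}.$$
Lemma 4.1 now gives $\|\mathcal M_\lambda^{s_0}\|\le2(4mn^{-1/4})^k+e^{-n}\le n^{-k/8}$. $\Box$

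## 5 The Casimir Operator and High Levels

For large $k$ the permutations are far from orthogonal, and for $k>N$ they are linearly dependent. Instead of expanding in them, we majorize $\Pi$ by a polynomial in the generators whose degree does not depend on $\lambda$.

Let $\tau$ be the normalized trace in $\rho_\lambda$, and let $I$ be the set of indices belonging to $V_1$. Set
$$Y:=\sum_{a,b\in I}E_{ab}E_{ba},\qquad\bar Y:=\tau(Y).$$
This is the Casimir operator of $U(V_1)$, so $Y\ge0$ and $Y\Pi=0$.

**Lemma 5.1** *If $\lambda$ has level $k>\sqrt n/2$ and $r$ is a power of two, then*
$$\tau\big((1-Y/\bar Y)^{2r}\big)\le\big(10\,rL^2n^{-1/4}\big)^{2r}.$$

**Proof:** We derive moment bounds from a Poincaré inequality, as in [AS]. Write $c:=c(\lambda)$.

* $U(N)$ acts by conjugation on the operators of the representation space. The Casimir operator of this action vanishes only on the scalars. By (2.3) its other eigenvalues are at least $N$. So for self-adjoint $X$
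$$\tau(X^2)-\tau(X)^2\le\frac1N\sum_{a,b}\tau\big([E_{ab},X]^*[E_{ab},X]\big).$$
Let $Q_y$ be the spectral projections of $Y$. For $X=f(Y)$ the right hand side equals
$$\frac1N\sum_{y,y'}|f(y)-f(y')|^2J(y,y'),\qquad J(y,y'):=\sum_{a,b}\tau(Q_yE_{ba}Q_{y'}E_{ab}).$$
The kernel $J$ is symmetric and nonnegative, and $\sum_{y'}J(y,y')=c\,\tau(Q_y)$.

* $E_{ab}$ commutes with $Y$ unless exactly one index lies in $I$. In that case it transforms under $U(V_1)$ like a vector or a dual vector. It then changes a highest weight $\nu$ of $U(V_1)$ by $\pm1$ in one entry. Raising $\nu_i$ changes $Y$ by $2\nu_i+n_1+2-2i$, and $|\nu_i|\le\|\lambda\|_\infty$. Hence $J(y,y')=0$ unless $|y-y'|\le\delta:=2\|\lambda\|_\infty+N$.

* Put $\sigma^2:=\delta^2c/N$ and $\mu_j:=\tau(|Y-\bar Y|^j)^{1/j}$. Take $f(y)=(y-\bar Y)^r$ and use
$$|u^r-v^r|^2\le\tfrac12r^2|u-v|^2(u^{2r-2}+v^{2r-2}).$$
For $r=1$ this gives $\mu_2\le\sigma$. For $r\ge2$ it gives $\mu_{2r}^{2r}\le\mu_r^{2r}+r^2\sigma^2\mu_{2r}^{2r-2}$, and thus $\mu_{2r}^2\le\mu_r^2+r^2\sigma^2$. By induction $\mu_{2r}\le2r\sigma$.

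* By (2.3), $\sigma^2\le c^2(8/N+2/k)\le5c^2/\sqrt n$. Schur's lemma for the adjoint representation gives $\tau(E_{ab}E_{ba})=c/(N^2-1)$ for $a\ne b$, so that $\bar Y\ge c/(2L^2)$. Thus $\sigma/\bar Y\le5L^2n^{-1/4}$. $\Box$

**Theorem 5.2** *Assume (1.2) and let $N$ be large. For every $\lambda$ of level $k\ge1$, the spectral radius of $\mathcal M_\lambda$ is at most*
$$\exp\Big(-\min\Big(\frac k{3T},\,N^{1/5}\Big)\Big).$$

**Proof:** For $k\le\sqrt n/2$ this follows from Prop. 4.2, since $8s_0\le3T\log n$.

Let $k>\sqrt n/2$. Put $s:=50s_0$ and $w:=g_0Ug_1\cdots Ug_s$, with independent Haar elements $g_j\in G$. Then $\mathbb E\rho_\mu(w)=\mathcal M_\mu^s$ for every $\mu$. At levels $1\le j\le\sqrt n/2$ this operator has norm at most $N^{-6j}$, by Prop. 4.2.

Let $F\ge0$ be a linear combination of matrix coefficients of levels at most $\sqrt n/2$. Its Fourier coefficients $\hat F(\mu):=\langle F\rho_\mu^*\rangle_N$ have operator norm at most $\langle F\rangle_N$. So by (2.2)
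$$\mathbb EF(w)=\sum_\mu\dim\rho_\mu\operatorname{tr}\big(\hat F(\mu)\mathcal M^s_\mu\big)\le\langle F\rangle_N\Big(1+\sum_{j\ge1}N^{4j-6j}\Big)\le2\langle F\rangle_N.\tag{5.1}$$
This is an approximate design property with relative error, compare [BHH].

Choose a power of two $r\in[N^{0.22},2N^{0.22})$. For a unit vector $v$ in $\rho_\lambda$ set
$$F(w):=\big(v,\rho_\lambda(w)(1-Y/\bar Y)^{2r}\rho_\lambda(w)^*v\big)\ge0.$$
The operator $\rho_\lambda(w)E_{ab}\rho_\lambda(w)^*$ is linear in $we_{ab}w^*$. Hence $F$ only involves levels up to $4r\le\sqrt n/2$, however large $k$ is. Moreover $\Pi\le(1-Y/\bar Y)^{2r}$. Therefore
$$\|(\mathcal M_\lambda^s)^*v\|^2=\|\mathbb E\,\Pi\rho_\lambda(w)^*v\|^2\le\mathbb EF(w)\le2\tau\big((1-Y/\bar Y)^{2r}\big)\le2e^{-2r}.$$
Here we used (5.1), Schur's lemma, Lemma 5.1 and $L^2n^{-1/4}\le N^{-0.2275}$. Since $s\le CN^{0.01}\log N$, the spectral radius is at most $e^{-(r-1)/s}\le\exp(-N^{1/5})$. $\Box$

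Set
$$\varepsilon(k):=e^{-k/(4T)}+e^{-N^{1/5}/2}.$$
As $k_*/T\ge\log^2N$, the number $\varepsilon(k_*)$ is negligible.

**Corollary 5.3** *Fix $q$, and let $N$ be large and $k\ge k_*$. Then $\sum|\langle\chi_\lambda(W)\rangle|\le\varepsilon(k)$, where the sum is over all $\lambda$ of rank at most $q$ with level in $[k,\exp(N^{1/8})]$.*

**Proof:** There are at most $(j+1)^{4q}$ such $\lambda$ of level $j$. By (2.7), Lemma 2.1 and Thm. 5.2, together they contribute at most
$$(j+1)^{16q^2m}\big(e^{-j/(3T)}+e^{-N^{1/5}}\big).$$
For $k_*\le j\le\exp(N^{1/8})$, the number $(j+1)^{16q^2m+2}$ is smaller than both $e^{j/(12T)}$ and $e^{N^{1/5}/2}$. It remains to use $\sum_{j\ge1}(j+1)^{-2}<1$. $\Box$

## 6 The Diagonal Contribution

At short times we use the Schwinger–Dyson equations of Haar measure, in the manner of [Has]. For indices $a,b$ in the same cell, let $\partial_{ab}$ be the complex vector field on $G$ with
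$$\partial_{ab}W=e_{ab}W,\qquad\partial_{ab}W^{-1}=-W^{-1}e_{ab}.$$
By invariance, $\langle\partial_{ab}F\rangle=0$ for smooth $F$.

**Lemma 6.1** *For all $t\in\mathbb N$, $\ \langle\operatorname{tr}(P_iW^tP_iW^{-t})\rangle=n_i(M^t)_{ii}+O(L^2t^4/n)$.*

**Proof:** Let $\|A\|\le1$, $A':=A-\mathcal E(A)$ and $X:=W^tP_iW^{-t}A'$. Summing $\partial_{ab}X_{ab}$ over $a,b$ in the cell $V_l$ gives
$$\sum_{j=0}^{t-1}\Big[\operatorname{tr}(P_lW^j)\operatorname{tr}(P_lW^{t-j}P_iW^{-t}A')-\operatorname{tr}(P_lW^tP_iW^{j-t})\operatorname{tr}(P_lW^{-j}A')\Big].$$
This has mean zero. The term $j=0$ equals $n_l\operatorname{tr}(P_lX)$, because $\operatorname{tr}(P_lA')=0$. In the other terms every trace has mean zero, and hence $L^2$-norm $O(t\sqrt L)$ by (2.6). Dividing by $n_l$ and summing over $l$, we get $\langle\operatorname{tr}X\rangle=O(L^2t^3/n)$.

So in $\langle\operatorname{tr}(AW^tP_iW^{-t})\rangle$ we may replace $A$ by $\mathcal E(A)$ at this cost. Since $W^{-1}\mathcal E(A)W=U^*\mathcal E(A)U$ is a fixed matrix of norm at most one, this lowers $t$ by one. Starting from $A=P_i$ and repeating $t$ times proves the claim. $\Box$

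For $t\ne0$ let $Q_{i,t}:=\sum_j\operatorname{tr}(P_iW^j)\operatorname{tr}(P_iW^{t-j})$, with $j$ strictly between $0$ and $t$. By (2.6), $\|Q_{i,t}\|_{L^r}\le CrL|t|^3$. Sum $\langle\partial_{ab}((W^t)_{ab}F)\rangle=0$ over $a,b$ in $V_i$, divide by $n_i$, and sum over $i$. This yields
$$\langle p_tF\rangle=-\sum_i\frac1{n_i}\Big\langle Q_{i,t}F+\operatorname{sign}(t)\sum_{a,b\text{ in }V_i}(W^t)_{ab}\,\partial_{ab}F\Big\rangle.\tag{6.1}$$
Note that $\partial_{ab}p_u=u(W^u)_{ba}$ for all $u\in\mathbb Z$.

**Proposition 6.2** *For all $t\in\mathbb N$, $\ \langle|p_t|^2\rangle=t\operatorname{tr}M^t+O(L^3t^5/n)$.*

**Proof:** Take $F=p_{-t}$ in (6.1), and use Lemma 6.1 and (2.6). $\Box$

The diagonal approximation to $\langle\Psi(x,y;W)\rangle$ is
$$Z(x,y):=\exp\sum_{t\ge1}\frac{x_ty_t}t\operatorname{tr}M_0^t .$$

**Proposition 6.3** *Let $\Lambda\ge1$ satisfy $\eta:=L^3\Lambda^5/n\le1$, and let $|x_t|,|y_t|\le2qe^{-t/\Lambda}$. Then*
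$$|\langle\Psi(x,y;W)\rangle-Z(x,y)|\le C_q\,\eta\,e^{v_+}\Big|\exp\Big(-\sum_t\frac{x_ty_t}t\Big)\Big|,\qquad v_+:=\sum_t\frac{|x_t+\bar y_t|^2}{4t}\operatorname{tr}M^t.$$

**Proof:** Put $x_{-t}:=y_t$ and
$$S:=\sum_{u\ne0}\frac{x_up_u}{|u|},\qquad v:=\sum_{t\ge1}\frac{x_ty_t}t\operatorname{tr}M^t.$$
We have to show that $|\langle e^S\rangle-e^v|\le C_q\eta e^{v_+}$. For $\theta\in[0,1]$ let $f(\theta):=\langle e^{\theta S}\rangle$ and $f_+(\theta):=\langle e^{\theta\operatorname{Re}S}\rangle$. By (6.1),
$$f'(\theta)=-\sum_{t\ne0}\frac{x_t}{|t|}\sum_i\frac1{n_i}\Big\langle\Big(Q_{i,t}+\theta\sum_{u\ne0}\operatorname{sign}(tu)\,x_u\operatorname{tr}(P_iW^tP_iW^u)\Big)e^{\theta S}\Big\rangle.$$
The last trace has mean zero unless $u=-t$, and then Lemma 6.1 applies. Thus
$$f'(\theta)=2v\theta f(\theta)+\langle X_\theta e^{\theta S}\rangle,$$
where, by (2.6),
$$\|X_\theta\|_{L^r}\le\frac{C_qm}n\sum_{t\ge1}\frac{e^{-t/\Lambda}}t\Big(rLt^3+\sqrt{rL}\sum_{u\ge1}e^{-u/\Lambda}(t+u)+\frac{L^2t^4}n\Big)\le\frac{C_q\,rL^2\Lambda^3}n.$$

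Choose $r:=2L\Lambda^2$, with dual exponent $r'$, and put $h:=e^{\theta\operatorname{Re}S}$. The function $\operatorname{Re}S$ has mean zero and Lipschitz constant at most $4q\Lambda\sqrt N$. So
$$\|h\|_{L^1}\ge1,\qquad\|h\|_{L^2}\le e^{C_qL\Lambda^2}.\tag{6.2}$$
It follows that $\|h\|_{L^{r'}}\le\|h\|_{L^1}^{1-2/r}\|h\|_{L^2}^{2/r}\le C_q\|h\|_{L^1}$. Hölder's inequality gives
$$|f'(\theta)-2v\theta f(\theta)|\le C_q\eta f_+(\theta).\tag{6.3}$$

Now $\operatorname{Re}S$ has the same form as $S$, with $v_+$ in place of $v$. Applying (6.3) to it shows that $f_+(\theta)\le C_qe^{v_+\theta^2}$. Since $\operatorname{tr}M^t\ge0$, we have $\operatorname{Re}v\le v_+$. Integrating (6.3),
$$|f(1)-e^v|\le C_q\eta\int_0^1e^{(1-\theta^2)\operatorname{Re}v+\theta^2v_+}\,d\theta\le C_q\eta e^{v_+}.\qquad\Box$$

To separate the levels we put $x^z_t:=z^tx_t$ and $y_t^z:=z^ty_t$. Whenever these sequences decay exponentially,
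$$\langle\Psi(x^z,y^z;W)\rangle=\sum_{k\ge0}\Phi_k(x,y)z^{2k},\qquad Z(x^z,y^z)=:\sum_{k\ge0}Z_k(x,y)z^{2k}.\tag{6.4}$$
Suppose that $|x_t|,|y_t|\le2qe^{t/k_*}$. By (2.1), $Z(x^z,y^z)$ is then holomorphic for $|z|^2\le e^{1/(4T)}$, and its logarithm is bounded there by
$$4q^2m\sum_te^{-t/(2T)}/t\le4q^2m\log(3T).$$
Cauchy's estimate gives
$$|Z_k(x,y)|\le(3T)^{4q^2m}e^{-k/(4T)},\qquad\text{so that }\sum_{k>k_*}|Z_k(x,y)|\text{ is negligible.}\tag{6.5}$$

## 7 The Asymptotic Estimate

**Theorem 7.1** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, let $U\in U(N)$ and the cells satisfy (1.2), and let $t$ be an integer with $1\le t\le\exp(N^{1/10})$.*

1. *With $\kappa$ defined by (1.3),*
$$\big|NK(t)-\min(t,N)-t\operatorname{tr}M_0^t-\kappa(t-N)\big|\le CN^{-1/2}.$$
2. *If $k:=\min(t,|t-N|)\ge L^2\log^2N$, then*
$$|NK(t)-\min(t,N)|\le e^{-k/(4T)}+e^{-N^{1/5}/2}.$$

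**Proof:** The nontrivial characters in (3.1) are distinct, have rank one, and have levels between $\min(t,|t-N|)$ and $t$. So Part 2 follows from Cor. 5.3. We turn to Part 1.

* *Reduction to $H$.* By (2.1), $\mathcal D$ extends holomorphically to $|\operatorname{Im}\phi|\le1/(2T)$, with modulus at most $(3T)^{4m}$. On the boundary of this strip $|4\sin^2(\phi/2)|\ge1/(4T^2)$. Shifting the contour gives
$$|\kappa(\ell)|\le8T^2(3T)^{4m}e^{-|\ell|/(2T)},$$
which is negligible for $|\ell|\ge k_*$. So for $t\le k_*$ the claim follows from Prop. 6.2.

  For $t>k_*$ the term $t\operatorname{tr}M_0^t$ is negligible. By Prop. 3.1 and Cor. 5.3, so is $NK(t)-\min(t,N)-H(t-N)$. It remains to prove
$$H(\ell)-\kappa(\ell)=O(N^{-1/2})\qquad(|\ell|<k_*).\tag{7.1}$$

* *Comparison for $z<1$.* Fix $\phi\in\mathbb R$ and let $x_t=y_t=2i\sin(t\phi/2)$. Then $Z(x,y)=\mathcal D(\phi)$. Put $\Lambda:=16k_*^2$ and let $0\le z\le e^{-1/\Lambda}$. For the sequences $x^z,y^z$ we have $v_+=0$, and
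$$\exp\Big(-\sum_t\frac{x_t^zy_t^z}t\Big)=\frac{|1-z^2e^{i\phi}|^2}{(1-z^2)^2}\le C\Lambda^2.$$
By Prop. 6.3, the two series in (6.4) differ by at most $CL^3\Lambda^7/n$.

* *Truncation.* For these $z$ both series may be cut off at $k_*$ with negligible error. For the second one this is (6.5). For the first one, (2.4), (3.3) and Cor. 5.3 give
$$\sum_{k_*<k\le N/2}|\Phi_k|\le4\varepsilon(k_*).$$
On the circle of radius $e^{-1/(2\Lambda)}$ the first series is bounded by $e^{CL\Lambda^2}$, as in (6.2). By Cauchy's estimate its terms with $k>N/2$ contribute at most $C\Lambda\exp(CL\Lambda^2-N/(2\Lambda))$. This is negligible because $L\Lambda^3\le N^{1/7}$.

  Hence the polynomial $P(z):=\sum_{k\le k_*}(\Phi_k-Z_k)z^{2k}$ is $O(L^3\Lambda^7/n)$ on $[0,e^{-1/\Lambda}]$.

* *Passage to $z=1$.* We use Markov's inequality for polynomials, a device borrowed from [CGTV]. On $[0,1]$ it gives $\max|P'|\le8k_*^2\max|P|$. The interval $[e^{-1/\Lambda},1]$ has length at most $1/(16k_*^2)$. So the maximum of $|P|$ on $[0,1]$ is at most twice its maximum on $[0,e^{-1/\Lambda}]$. By (3.2), (1.3) and (6.5), evaluation at $z=1$ gives, uniformly in $\phi$,
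$$4\sin^2(\phi/2)\sum_\ell\big(H(\ell)-\kappa(\ell)\big)e^{i\ell\phi}=O(L^3k_*^{14}/n).$$

* *Conclusion.* The Fourier coefficients of the left hand side are, up to sign, the second differences of $H-\kappa$. At $\ell=k_*$ and $\ell=k_*+1$ the function $H-\kappa$ is negligible. Summing twice, we find for $|\ell|<k_*$
$$|H(\ell)-\kappa(\ell)|\le CL^3k_*^{16}/n\le CL^{36}(\log N)^{32}/N.$$
By (1.2) this proves (7.1). $\Box$

Part 2 extends to all moments of the traces.

**Proposition 7.2** *Fix $q$, assume (1.2), and let $N$ be large. Let $k\ge k_*$, and let $t_1,\dots,t_q$ be integers with $|t_j|\le\exp(N^{1/10})$. Suppose that no nonzero sum of a subfamily of the $t_j$ lies within $2k$ of $\{0,\pm N\}$. Then*
$$|\langle p_{t_1}\cdots p_{t_q}\rangle-\langle p_{t_1}\cdots p_{t_q}\rangle_N|\le N^q\varepsilon(k).$$

**Proof:** As in Prop. 3.1, the product is a sum of $N^q$ terms. In each of them at most $q$ exponents of the Vandermonde determinant are shifted, by sums of disjoint subfamilies. Each term is zero or equals $\pm\chi_\lambda$ with $\lambda$ of rank at most $q$.

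Suppose that $\lambda$ has level between $1$ and $k$. Then some exponent in $\{0,\dots,N-1\}$ is missing after the shift, and all missing and all new exponents lie within $k$ of $\{0,N\}$. Follow a missing exponent to its shifted value. If that value lies in $\{0,\dots,N-1\}$, it has been shifted too, and we continue. The shift is injective, so this chain ends at a new exponent. Its total displacement is a sum of the excluded kind.

So these levels do not occur, and Cor. 5.3 applies. $\Box$

**Examples 7.3**

1. For two cells, $M_0$ is a number $\mu\in(-1,1)$, and (1.3) gives $\kappa(\ell)=-\mu^{|\ell|+1}/(1-\mu^2)$. For fixed $\mu$ and cells of comparable size,
$$\langle|\operatorname{tr}W^t|^2\rangle=\min(t,N)+t\mu^t-\frac{\mu^{|t-N|+1}}{1-\mu^2}+O(N^{-1/2})$$
for $1\le t\le\exp(N^{1/10})$.

2. Let $A$ be the adjacency matrix of a fixed primitive directed graph whose in- and outdegrees all equal $d\ge2$. The shift on its paths models an expanding Markov map of slope $d$. Following [PTZ], let $\mathbb C^N$ be spanned by the paths $e_1\dots e_R$. Let $U$ be any unitary which maps $e_1\dots e_R$ into the span of the $d$ paths $e_2\dots e_Re$. A cell is defined by fixing the first $r<R$ edges.

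   Then we can take $T=r+O(1)$, and $\det(1-zM)=\det(1-zA/d)$ for all $r$. This is the inverse of the weighted Ruelle zeta function of the map. Condition (1.2) holds for $r\le R/101$ and large $R$. So the noise may act on a scale which is a negative power of $N$, while the corrections in (1.4) are those of the deterministic map.

3. If the cells have equal size and $M$ is the lazy simple random walk on $(\mathbb Z/l\mathbb Z)^d$, with $d$ fixed, then $T=O(l^2)$. The theorem applies for $l$ up to a small power of $N$. This is the diffusive situation of [AA].

## 8 Ratios of Characteristic Polynomials

Correlation functions of all orders are generated by the ratios
$$R(W):=\prod_{j=1}^q\frac{\det(1-a_jW)\det(1-b_jW^*)}{\det(1-c_jW)\det(1-d_jW^*)}\qquad(|c_j|,|d_j|<1).$$
Assume that the $2q$ numbers $a_j,1/b_j$ are distinct. Let $\sum'$ denote the sum over the $\binom{2q}q$ ways of dividing them into two sets $\{a_j'\}$ and $\{1/b_j'\}$ of size $q$. Conrey, Farmer and Zirnbauer [CFZ, Thm. 1.1 and Cor. 1.2] (see also [BG]) showed that
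$$\langle R\rangle_N={\sum}'\mathcal R(a',b'),\qquad\mathcal R(a',b'):=\prod_j\Big(\frac{b_j}{b_j'}\Big)^N\,\frac{\prod_{i,j}(1-c_ib_j')\prod_{i,j}(1-a_i'd_j)}{\prod_{i,j}(1-a_i'b_j')\prod_{i,j}(1-c_id_j)}.\tag{8.1}$$
They also showed that (8.1) remains true if up to $N$ further parameters are appended to each of the lists $c$ and $d$.

The semiclassical prediction is that every factor $1-z$ in (8.1) should be replaced by $\det(1-zM)$.

**Theorem 8.1** *Fix $q\in\mathbb N$ and $B\ge1$. Assume (1.2), and in addition*
$$L\le N^{1/(100q^2)},\qquad\sum_{t\ge1}\frac{|\operatorname{tr}M_0^t|}t\le B.$$
*Let the numbers $a_j,1/b_j$ be distinct, with moduli in $[e^{-B/N},e^{B/N}]$, and let $|c_j|,|d_j|\le1-N^{-B}$. Then, uniformly and up to an additive error smaller than any power of $N$,*
$$\langle R(W)\rangle={\sum}'\prod_j\Big(\frac{b_j}{b_j'}\Big)^N\prod_{i,j}\frac{\det(1-c_ib_j'M)\det(1-a_i'd_jM)}{\det(1-a_i'b_j'M)\det(1-c_id_jM)}\,\Big(1+O(N^{-1/2})\Big),$$
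*where each term of the sum has its own relative error.*

The hypotheses on $L$ and $M_0$ hold in Example 7.3.2 if $r\le R/(101q^2)$ and the path length $R$ is large.

**Proof:** For each division put $x_t':=\sum_j(c_j^t-a_j'^{\,t})$ and $y_t':=\sum_j(d_j^t-b_j'^{\,t})$. The corresponding main term in the theorem is $\mathcal R(a',b')Z(x',y')$. By the hypothesis on $M_0$ and (2.1), $|\log Z(x',y')|$ is bounded. So it suffices to show that, up to a negligible error,
$$\langle R(W)\rangle={\sum}'\mathcal R(a',b')\big(Z(x',y')+O(N^{-1/2})\big).\tag{8.2}$$

* *Coefficients at low levels.* Append small variables $\xi_1,\dots,\xi_{k_*}$ to $d$ and $\omega_1,\dots,\omega_{k_*}$ to $c$, and multiply (8.1) by $\prod_{l,l'}(1-\xi_l\omega_{l'})$. The integrand becomes $R(W)\Psi(p(\xi),p(\omega);W^*)$, where $p(\xi)$ and $p(\omega)$ are the sequences of power sums. Each term on the right is multiplied by
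$$\prod_{j,l}\frac{(1-a_j'\xi_l)(1-b_j'\omega_l)}{(1-c_j\xi_l)(1-d_j\omega_l)}=\sum_{\alpha,\beta}s_\alpha(x')s_\beta(y')\,s_\alpha(p(\xi))s_\beta(p(\omega)).$$
Schur polynomials of degree at most $k_*$ in $k_*$ variables are linearly independent. Comparison with (2.4) therefore gives
$$\big\langle R\,\overline{\chi_{[\alpha,\beta]}}\big\rangle_N={\sum}'\mathcal R(a',b')\,s_\alpha(x')s_\beta(y')\qquad(|\alpha|=|\beta|\le k_*).\tag{8.3}$$

* *A bound on all coefficients.* The function $|R|^2$ is a ratio of the same kind, with $2q$ in place of $q$. Its Haar average is a polynomial in the $4q$ numerator parameters. By the maximum principle we may move these to circles of radii $e^{(B+l)/N}$, $l=1,\dots,4q$. There all factors $1-a_i'b_j'$ in (8.1) have modulus at least $1/(2N)$. Hence $\langle|R|^2\rangle_N\le N^C$, and all character coefficients of $R$ are at most $N^C$.

* *High levels.* Expand $R$ in powers of the $c_j$ and $d_j$. The part of degree $l$ is bounded by $3^{2qN}(l+1)^{2qN}(1-N^{-B})^l$. Dropping all $l>N^{B+2}$ thus changes $R$, and each of its character coefficients, by at most $e^{-N}$. By (2.2) this has a negligible effect on the contribution of the levels up to $k_*$.

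  The remaining function is a linear combination of products of $2q$ characters of symmetric or exterior powers and $2q$ conjugates of such characters. By Pieri's rule it only contains $\chi_\lambda$ of rank at most $2q$, and its levels are polynomial in $N$. By Cor. 5.3 the levels above $k_*$ make a negligible contribution. With (8.3) we obtain, up to a negligible error,
$$\langle R(W)\rangle={\sum}'\mathcal R(a',b')\sum_{k\le k_*}\Phi_k(x',y').$$

* *Evaluation.* We have $|x_t'|,|y_t'|\le2qe^{t/k_*}$. For $|z|=e^{-2/k_*}$ apply Prop. 6.3 to the sequences $(x')^z,(y')^z$, with $\Lambda=k_*$. By hypothesis $v_+\le4q^2(\log k_*+B)$, and the last factor in Prop. 6.3 is at most $k_*^{4q^2}$. Cauchy's estimate in (6.4) now gives
$$\sum_{k\le k_*}|\Phi_k(x',y')-Z_k(x',y')|\le\frac{CL^3k_*^{8q^2+6}}n\le\frac{L^{32q^2}(\log N)^C}N=O(N^{-1/2}).$$
Together with (6.5) this proves (8.2). $\Box$
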